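# A Convexity Dichotomy for Sparse Underdetermined Source Separation with Arbitrary Mixing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse separation methods estimate $J$ complex sources from $I<J$ mixtures by minimizing $\sum_j\rho(|s_j|)$ under the mixing constraint. We study their behavior on the least favorable mixing matrix, for i.i.d. sources with uniform phases and finite sixth moment. The penalty $\rho$ is increasing and unbounded, is sharper than a quadratic at zero, and satisfies $\rho(2t)\le4\rho(t)$. If $\rho$ is convex, the largest term of the minimized sum is $O(\sqrt{J\log J})$ in root mean square for every matrix. If $\rho$ is not convex and the source gain is small enough, there are matrices for which one term has order $J$ with probability tending to one. For the logarithmic penalty and for $l_p$ norms with $p<1$, this happens at every gain. When $J\ge2I$ and $I$ is large, the worst-case relative mean squared error of $l_p$ minimization has exact order $I^{2/p-1}$ for $p<1$, even if $p$ is the true shape parameter of the sources. It is bounded for each $1<p\le2$.

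## 1 Introduction

In each time-frequency bin, a recording of $J$ sources by $I<J$ microphones provides a vector

$$\mathbf X=\mathbf A\mathbf S, \tag{1}$$

where $\mathbf S\in\mathbb C^J$ contains the source coefficients. Once the $I\times J$ mixing matrix $\mathbf A$ is known, the usual estimate is

$$\widehat{\mathbf S}\in\arg\min\{\mathcal L(\mathbf s):\mathbf A\mathbf s=\mathbf X\},\qquad \mathcal L(\mathbf s)=\sum_{j=1}^J\rho(|s_j|). \tag{2}$$

This is the Maximum *A Posteriori* (MAP) estimate for independent sources with density proportional to $e^{-\beta\rho(|s|)}$. The choice $\rho(t)=t$ gives a convex problem [2], and $\rho(t)=t^p$ with $p<1$ gives a nonconvex one [1,3]. Vincent [1] measured shape parameters near $0.4$ on speech, yet found that this value of $p$ did not give the best separation. This raises a basic question: how does the quality of (2) depend on the penalty, and does matching the penalty to the sources offer any protection?

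Known guarantees mostly concern sparse vectors or special matrices. Whenever $l_1$ minimization recovers all $k$-sparse vectors, so does every concave penalty [4]. Under restricted isometry assumptions, exponents $p<1$ require weaker conditions than $p=1$ [5,6]. The closest work to ours is that of Gribonval, Cevher and Davies [7]. For Gaussian matrices and i.i.d. sources with finite fourth moment, they show that even an oracle sparse estimator loses to the pseudo-inverse at low sampling ratios. Euclidean norms of minimal $l_p$ solutions are computed in [8], again for Gaussian matrices. In source separation, however, the matrix is imposed by the scene. The inequality $\|\widehat{\mathbf S}\|_p\le\|\mathbf S\|_p$ then gives a relative error $O(J^{2/p-1})$ for all $p\le2$, and makes no distinction between convex and nonconvex criteria.

We show that convexity is the dividing line, within the class of sources and penalties defined below. A convex criterion cannot place a fixed fraction of its total budget, which has order $J$, on one source. Every nonconvex sparse criterion does so for some matrices and source gains. For $l_p$ norms with $p<1$, this occurs for every source law in the class, including the one for which (2) is the exact MAP estimate.

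Section 2 sets out the assumptions. Sections 3 and 4 treat convex and nonconvex criteria respectively. Section 5 derives the worst-case performance of $l_p$ minimization, and Section 6 concludes.

## 2 Source model and penalties

Throughout, the sources are i.i.d. and $S_j=R_jU_j$, where $U_j$ is uniform on the unit circle and independent of the magnitude $R_j\ge0$. We assume $0<\sigma^2=\mathbb E|S_j|^2<\infty$, and say explicitly when a sixth moment is needed. Generalized Gaussian laws of every shape qualify, whether the density is placed on the coefficient or, as in [1], on its magnitude.

A *penalty* is a continuous, strictly increasing, unbounded function $\rho$ on $[0,\infty)$ with $\rho(0)=0$ and $\rho(2t)\le4\rho(t)$. It is *sparse* if $\rho(t)/t^2\to\infty$ as $t\to0$. Sparse penalties include $t^p$ for $0<p<2$ and all concave penalties, such as $\log(1+t)$. Writing $\rho(z)=\rho(|z|)$ for $z\in\mathbb C$, we have

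$$\rho(\lambda z)\le4\lambda^2\rho(z)\quad(\lambda\ge1),\qquad \rho(z+z')\le4\rho(z)+4\rho(z'). \tag{3}$$

The estimate $\widehat{\mathbf S}$ is any measurable choice of a global minimizer. Constants $c,C>0$ depend only on the penalty and the source law. Performance is measured by the relative error

$$\mathcal E(\mathbf A)=\frac{\mathbb E\|\widehat{\mathbf S}-\mathbf S\|_2^2}{J\sigma^2},$$

so that $-10\log_{10}\mathcal E(\mathbf A)$ is the Signal-to-Distortion Ratio (SDR) pooled over all sources. The zero estimate has relative error $1$. A standard entropy argument shows that no estimate does much better when $J\ge2I$.

**Lemma 1.** *Suppose that $J\ge2I$ and that $S_1$ has finite differential entropy $h$. Let $\Delta=\log(\pi e\sigma^2)-h$. Every estimate based on $\mathbf X$ has relative error at least $e^{-2\Delta}/2$.*

*Proof.* Let $d=\dim\ker\mathbf A\ge J/2$ and let $D$ be the mean squared error. Express $\mathbf S$ in orthonormal bases of $(\ker\mathbf A)^\perp$ and $\ker\mathbf A$. The chain rule and the Gaussian maximum entropy bound give

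$$Jh\le(J-d)\log(\pi e\sigma^2)+d\log(\pi eD/d).$$

Hence $D\ge d\sigma^2e^{-J\Delta/d}$, where $\Delta\ge0$. $\square$

Since $\mathcal L(\widehat{\mathbf S})\le\mathcal L(\mathbf S)$, no term $\rho(\widehat S_j)$ can have order larger than $J$. We say that the criterion *condenses* if there are $c>0$ and a sequence of matrices with $J\to\infty$ such that

$$\mathbb P\big(\max_j\rho(\widehat S_j)\ge cJ\big)\to1.$$

If $\rho(t)=o(t^2)$ at infinity, condensation sends the pooled SDR to $-\infty$.

## 3 Properties of convex criteria

In this section, $\rho$ is a convex penalty, $\rho'$ is its right derivative and $\mathbf A$ is arbitrary. We give $\mathbb C^J$ the real inner product $\langle\mathbf a,\mathbf b\rangle=\operatorname{Re}\sum_ja_j\bar b_j$. The optimal value

$$V(\mathbf s)=\min\{\mathcal L(\mathbf s+\mathbf v):\mathbf v\in\ker\mathbf A\}$$

is finite, convex and even.

### 3.1 A decoupling inequality

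Subtracting a fixed vector from $\mathbf S$ cannot decrease the mean of $V$, by convexity and symmetry. Subtracting the large entries of $\widehat{\mathbf S}$ does decrease it. We bound this decrease by the information needed to describe those entries.

The proof uses Marton's coupling method [9] and the Moreau envelope [10]. Inf-convolution was used in a related way by Maurey [11]. We need Talagrand's inequality [12]: any probability measure $\nu$ on $\mathbb R^J$ can be coupled with the standard Gaussian measure $\gamma_J$ so that the mean squared distance is at most $2\,\mathrm{KL}(\nu\,\|\,\gamma_J)$.

Fix the magnitudes and write $\mathbf S=\mathbf R\mathbf U$ with $\mathbf R=\operatorname{diag}(R_j)$. In the next lemma, expectations and the Shannon entropy $H$ are taken with $\mathbf R$ fixed.

**Lemma 2.** *There is a function $r\ge0$ on $(0,\infty)$ with*

$$\int_0^\infty r(\beta)\,d\beta\le\frac12\sum_jR_j^2\,\mathbb E\,\rho'(|\widehat S_j|)^2 \tag{4}$$

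*such that, for every $\beta>0$ and every function $\mathbf Y$ of $\mathbf U$ with finitely many values in $\mathbb C^J$,*

$$\mathbb E\,[V(\mathbf S)-V(\mathbf S-\mathbf Y)]\le2\pi\beta H(\mathbf Y)+r(\beta). \tag{5}$$

*Proof.* Write $U_j=\exp(2\pi i\,\Phi(Z_j))$, where $\mathbf Z$ is a standard real Gaussian vector and $\Phi$ is the Gaussian distribution function. This map is $\sqrt{2\pi}$-Lipschitz. The law of $\mathbf Z$ given $\mathbf Y=\mathbf y$ has divergence $-\log\mathbb P(\mathbf Y=\mathbf y)$ from $\gamma_J$. Applying Talagrand's inequality for each $\mathbf y$, we obtain a copy $\mathbf U'$ of $\mathbf U$ that is independent of $\mathbf Y$ and satisfies

$$\mathbb E\|\mathbf U-\mathbf U'\|_2^2\le4\pi H(\mathbf Y). \tag{6}$$

Let $F(\mathbf u)=V(\mathbf R\mathbf u)$ and

$$F_\beta(\mathbf u)=\min_{\mathbf v\in\mathbb C^J}\Big\{F(\mathbf v)+\frac\beta2\|\mathbf u-\mathbf v\|_2^2\Big\}.$$

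The unique minimizer $P_\beta\mathbf u$ is odd in $\mathbf u$, and $\beta(\mathbf u-P_\beta\mathbf u)\in\partial F(P_\beta\mathbf u)$. By the chain rule, this subgradient equals $\mathbf R\mathbf z$ for some $\mathbf z\in\partial V(\mathbf RP_\beta\mathbf u)$. Let $\mathbf z(\mathbf u)$ be the one of least norm. It is odd, measurable and locally bounded.

Take any $\mathbf u,\mathbf u',\mathbf y$ and put $\mathbf v'=P_\beta\mathbf u'$. The subgradient inequality and the polarization identity give

$$\begin{aligned}
V(\mathbf R\mathbf u-\mathbf y)+\langle\mathbf z(\mathbf u'),\mathbf y\rangle
&\ge F(\mathbf v')+\beta\langle\mathbf u'-\mathbf v',\mathbf u-\mathbf v'\rangle\\
&\ge F_\beta(\mathbf u)+\frac\beta2\|\mathbf u'-\mathbf v'\|_2^2-\frac\beta2\|\mathbf u-\mathbf u'\|_2^2 .
\end{aligned}$$

Substitute $\mathbf U,\mathbf U',\mathbf Y$ and average. By independence and oddness, $\mathbb E\langle\mathbf z(\mathbf U'),\mathbf Y\rangle=0$. With (6), this proves (5) for

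$$r(\beta)=\mathbb E\Big[F(\mathbf U)-F_\beta(\mathbf U)-\frac\beta2\|\mathbf U-P_\beta\mathbf U\|_2^2\Big].$$

The bracket is nonnegative by the subgradient inequality for $F$ at $P_\beta\mathbf U$. The function $\beta\mapsto F_\beta(\mathbf U)$ is concave with derivative $\frac12\|\mathbf U-P_\beta\mathbf U\|_2^2$, so the bracket is the derivative of $\beta(F-F_\beta)(\mathbf U)$. For any $\boldsymbol\zeta\in\partial V(\mathbf S)$, bounding $F$ below by its tangent at $\mathbf U$ gives

$$0\le\beta(F-F_\beta)(\mathbf U)\le\tfrac12\|\mathbf R\boldsymbol\zeta\|_2^2 .$$

The integral of the bracket is therefore at most $\frac12\|\mathbf R\boldsymbol\zeta\|_2^2$. Finally, $\boldsymbol\zeta\perp\ker\mathbf A$ and $\mathcal L\ge V$, with equality at $\widehat{\mathbf S}$. Thus $\boldsymbol\zeta\in\partial\mathcal L(\widehat{\mathbf S})$ and $|\zeta_j|\le\rho'(|\widehat S_j|)$, which proves (4). $\square$

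### 3.2 A moment bound for all matrices

Optimality alone controls the sum of the terms $\ell_j=\rho(\widehat S_j)$. Convexity controls the sum of their squares, up to a logarithm.

**Theorem 1.** *Let $\rho$ be a convex penalty and let $\mathbb E|S_1|^6<\infty$. For every complex matrix with $J$ columns,*

$$\sum_{j=1}^J\mathbb E\,\frac{\ell_j^2}{\log(e+\ell_j)}\le CJ .$$

*Proof.* Put $w(t)=t/\log(e+t)$ and $\varphi(t)=tw(t)$, and note that $0<w'\le1$. We first condition on $\mathbf R$, which makes $\widehat{\mathbf S}$ bounded.

Fix $t\ge1$. For each $k\ge0$, choose $N_0$ points in the annulus $2^k\rho^{-1}(t)<|z|\le2^{k+1}\rho^{-1}(t)$ so that every $z$ in it lies within $|z|/2$ of one of them. By scaling, $N_0$ is an absolute constant. Let $Y_j=0$ if $\ell_j\le t$, and otherwise let $Y_j$ be such a point for $z=\widehat S_j$. In the latter case, convexity gives $\rho(\widehat S_j-Y_j)\le\ell_j/2$. Since $V(\mathbf S-\mathbf Y)\le\mathcal L(\widehat{\mathbf S}-\mathbf Y)$,

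$$V(\mathbf S)-V(\mathbf S-\mathbf Y)\ge\frac12\sum_j\ell_j\mathbf 1_{\{\ell_j>t\}}. \tag{7}$$

Define a probability distribution that gives mass $t^{-3}2^{-k-2}/N_0$ to each chosen point of annulus $k$, and mass $1-t^{-3}/2$ to zero. If $\widehat S_j$ lies in annulus $k$, then $\ell_j\ge2^kt$ by convexity. Bounding entropy by cross-entropy, we get

$$H(\mathbf Y)\le Jt^{-3}+C_0\sum_j\mathbb E\big[\log(e+\ell_j)\mathbf 1_{\{\ell_j>t\}}\big] \tag{8}$$

for an absolute constant $C_0\ge1$.

Apply (5) with $\beta=w(t)/(8\pi C_0)$. As $w(t)\log(e+\ell)\le\ell$ for $\ell>t$, the sum in (8) contributes at most half the mean of the right side of (7). Therefore

$$\sum_j\mathbb E\big[\ell_j\mathbf 1_{\{\ell_j>t\}}\big]\le4\,r\Big(\frac{w(t)}{8\pi C_0}\Big)+\frac J{t^2}.$$

Multiplying by $w'(t)$ and integrating over $t\ge1$ gives

$$\sum_j\mathbb E\big[\ell_j\,(w(\ell_j)-w(1))_+\big]\le32\pi C_0\int_0^\infty r(\beta)\,d\beta+J .$$

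The function $\varphi(\ell)-2\ell(w(\ell)-w(1))_+$ is bounded above. Using (4) and averaging over $\mathbf R$, we obtain an absolute constant $C_1$ such that

$$\sum_j\mathbb E\varphi(\ell_j)\le C_1J+C_1\sum_j\mathbb E\big[R_j^2\rho'(|\widehat S_j|)^2\big]. \tag{9}$$

It remains to absorb the last sum. For $x\ge1$ we have $\rho'(x)\le3\rho(x)/x\le Cx$ and $\log(e+\rho(x))\le Cx$. Let $T\ge1$. Treating $x\ge T(1+R^2)$ and $x<T(1+R^2)$ separately, we find for all $x,R\ge0$ that

$$R^2\rho'(x)^2\le\frac CT\,\varphi(\rho(x))+CT^2R^2(1+R^2)^2 .$$

Take $T\ge2CC_1$ and insert this into (9). The left side of (9) is at most $\mathbb E\mathcal L(\mathbf S)^2<\infty$, so the first term can be absorbed. The second has finite mean. $\square$

**Corollary 1.** *Under the assumptions of Theorem 1, every matrix satisfies $\sum_j\mathbb E\ell_j^2\le CJ\log J$ and $\mathcal E(\mathbf A)\le C\log J$. In particular, the criterion does not condense. If moreover $\rho(t)\ge ct\sqrt{\log t}$ for large $t$, then $\mathcal E(\mathbf A)\le C$.*

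*Proof.* We have $\ell^2\le\varphi(\ell)\log(e+J^2)+\ell^3/J^2$ and $\sum_j\mathbb E\ell_j^3\le\mathbb E\mathcal L(\mathbf S)^3\le CJ^3$. This gives the first bound. The second follows from $|\widehat S_j|\le\max(1,\ell_j/\rho(1))$. Under the last assumption, $x^2\le C(1+\varphi(\rho(x)))$ for all $x\ge0$. $\square$

## 4 Properties of nonconvex criteria

In this section, $\rho$ is a sparse penalty and we assume that the averaged penalty

$$f(z)=\mathbb E\,\rho(S_1+z),\qquad z\in\mathbb C,$$

is **not convex**. We build a block of sources whose optimal cost depends on a parameter $\theta$, and is smaller on average at a wrong value of $\theta$ than at the true value $0$. Many such blocks then share the same $\theta$.

The underlying phenomenon is the inconsistency caused by incidental parameters, found by Neyman and Scott [13]. Freedman and Diaconis [14] showed that nonconvex location estimators can be inconsistent under symmetric multimodal noise. Here the source law is prescribed, and may be unimodal and matched to the penalty, so the bias must come from the matrix.

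### 4.1 A biased block

Let $\mathbf G=(G_0,\dots,G_L)$ consist of independent circular complex Gaussian variables of variance $\sigma^2$, independent of $3L$ sources $S_l,S_l',S_l''$. For $\lambda>0$, offsets $\mathbf g\in\mathbb C^{L+1}$ and $\theta\in\mathbb C$, define

$$N(\mathbf g,\theta)=\min_{m\in\mathbb C}\sum_{l=1}^L\big[\rho(S_l+g_0+m)+\rho(S_l'+g_0-m)+\rho(S_l''+g_l+\lambda m-\theta)\big]. \tag{10}$$

The sum is coercive in $m$, so $N$ is continuous in the sources, in $\mathbf g$ and in $\theta$.

**Lemma 3.** *There are $L$, $\lambda$ and $\theta_0>0$ such that $\mathbb EN(\mathbf G,\theta_0)<\mathbb EN(\mathbf G,0)$.*

*Proof.* Let $\psi(z)=\mathbb Ef(z+G_1)$. The functions $f$ and $\psi$ are continuous and radial. By (3), $1+f$, $1+\psi$ and $1+\rho$ are within constant factors of each other. As a Gaussian convolution, $\psi$ is real analytic, and

$$|\nabla\psi(z)|\le C\,\mathbb E\big[|G_1|f(z+G_1)\big]\le C(1+\rho(z)). \tag{11}$$

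Since $\psi$ is not constant, its radial derivative has no zero in some interval $(0,\delta)$. Define

$$n(g,\theta)=\min_m\{f(g+m)+f(g-m)+\psi(\lambda m-\theta)\}.$$

As $f$ is not convex, there are $m_0$ and a closed disc $B$ of positive radius such that $f(g+m_0)+f(g-m_0)<2f(g)$ on $B$. For $g\in B$, any minimizer $m$ in $n(g,0)$ satisfies $f(g+m)\le2f(g)+\psi(0)$, so it is bounded independently of $\lambda$. For small $\lambda$, the point $m_0$ is strictly better than $0$ throughout $B$. We can thus fix $\lambda$ so that every such minimizer satisfies

$$0<\lambda|m|<\delta. \tag{12}$$

Now let $g$ be arbitrary and let $m$ be a minimizer in $n(g,0)$. Then $-m$ is also a minimizer. For real $\theta>0$ we may use whichever sign is better:

$$\frac{n(g,\theta)-n(g,0)}\theta\le\frac{\min_\pm\psi(\lambda m\pm\theta)-\psi(\lambda m)}\theta\ \xrightarrow[\theta\downarrow0]{}\ -|\partial_x\psi(\lambda m)|,$$

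where $\partial_x$ is the derivative in the real direction. The limit is negative whenever (12) holds and $\operatorname{Re}m\ne0$. Rotating $g$ rotates its minimizers. Hence, on every circle centered at $0$ that meets $B$, all but at most two points have a minimizer with these properties. The upper limit of the left side is therefore nonpositive everywhere and negative on a set of positive area.

For $\theta\le1$, (11) bounds the left side above by $C(1+\psi(\lambda m))\le C(1+2f(g)+\psi(0))$, which is integrable for $g=G_0$. The reverse Fatou lemma gives $\theta_0>0$ with

$$\mathbb E\,n(G_0,\theta_0)<\mathbb E\,n(G_0,0). \tag{13}$$

Finally, let $L\to\infty$. Conditioning on $G_0$ gives $\mathbb EN(\mathbf G,\theta_0)/L\le\mathbb En(G_0,\theta_0)$. At $\theta=0$, the sum in (10) divided by $L$ converges almost surely to its conditional mean, uniformly on each disc $|m|\le b$, by the uniform law of large numbers. Outside this disc it is at least $L^{-1}\sum_l\rho((b-|G_0|-|S_l|)_+)$, whose limit exceeds $n(G_0,0)$ for large $b$. Thus $\liminf N(\mathbf G,0)/L\ge n(G_0,0)$ almost surely. Fatou's lemma and (13) complete the proof. $\square$

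### 4.2 Generating the offsets from sources

Many sources sharing one column have a nearly Gaussian sum, which a sparse penalty finds too costly to attribute to them. This supplies the offsets. For each $0\le i\le L$, add $M$ sources $S_{i\mu}$ with estimation errors $v_{i\mu}$, and set

$$g_i(\mathbf v)=-\frac1{\sqrt M}\sum_{\mu=1}^Mv_{i\mu},\qquad Q(\theta)=\min_{\mathbf v}\Big\{N(\mathbf g(\mathbf v),\theta)+\sum_{i,\mu}\rho(S_{i\mu}+v_{i\mu})\Big\}.$$

The random function $Q$ is nonnegative and continuous, and depends only on sources.

**Lemma 4.** *For large $M$, $\mathbb EQ(\theta_0)<\mathbb EQ(0)<\infty$.*

*Proof.* The vector $\mathbf G^M$ with entries $M^{-1/2}\sum_\mu S_{i\mu}$ converges in law to $\mathbf G$. Its squared norm is uniformly integrable, since it has the same mean as the limit. Choosing $v_{i\mu}=-S_{i\mu}$ gives $Q(\theta)\le N(\mathbf G^M,\theta)$. By (3), $N$ grows at most quadratically in the sources and offsets. So $Q(\theta)$ is integrable and

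$$\limsup_M\mathbb EQ(\theta_0)\le\mathbb EN(\mathbf G,\theta_0).$$

For the lower bound, fix $\eta,b>0$ and put $x_{i\mu}=S_{i\mu}+v_{i\mu}$. If $|g_i(\mathbf v)-G_i^M|>\eta$, then $\sum_\mu|x_{i\mu}|>\eta\sqrt M$. We claim that this forces $\sum_\mu\rho(x_{i\mu})\ge b$ for large $M$.

Since $\rho$ is sparse, there is $t_0>0$ with $\rho(t)\ge4bt^2/\eta^2$ on $[0,t_0]$. If the moduli not exceeding $t_0$ sum to at least $\eta\sqrt M/2$, the claim follows from the Cauchy–Schwarz inequality. Otherwise, either at least $M^{1/4}$ moduli exceed $t_0$, or one is at least $\eta M^{1/4}/2$. In both cases the cost tends to infinity with $M$.

Consequently, for large $M$,

$$Q(0)\ge\min\Big\{b,\ \min_{\|\mathbf g-\mathbf G^M\|_\infty\le\eta}N(\mathbf g,0)\Big\}.$$

The right side is a bounded continuous function of $\mathbf G^M$ and of the sources in (10). Let $M\to\infty$, and then $\eta\downarrow0$ and $b\uparrow\infty$. We get $\liminf_M\mathbb EQ(0)\ge\mathbb EN(\mathbf G,0)$, and Lemma 3 applies. $\square$

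### 4.3 Condensation

**Theorem 2.** *Let $\rho$ be a sparse penalty for which $f$ is not convex. There are $c>0$ and, for each large $J$, a real matrix with $J$ columns and at most $J/2$ rows with the following property. With probability tending to one as $J\to\infty$, every $\mathbf s$ satisfying*

$$\mathbf A\mathbf s=\mathbf X,\qquad\mathcal L(\mathbf s)\le\mathcal L(\widehat{\mathbf S})+cJ$$

*has $\rho(s_1)\ge cJ$.*

*Proof.* Fix $M\ge6$ as in Lemma 4. A block has $J_0=3L+(L+1)M$ sources. Reserve source $1$ and form $K=\lfloor(J-1)/J_0\rfloor$ blocks from the others.

We define $\mathbf A$ through its kernel, which is the set of feasible errors $\mathbf s-\mathbf S$. The free parameters are a common $\theta\in\mathbb C$ and a pair $(m,\mathbf v)$ for each block. The errors are as follows.

- Source $1$ has error $T\theta$, where $T>0$ is chosen below.
- Within a block, $S_{i\mu}$, $S_l$, $S_l'$ and $S_l''$ have errors $v_{i\mu}$, $g_0(\mathbf v)+m$, $g_0(\mathbf v)-m$ and $g_l(\mathbf v)+\lambda m-\theta$ respectively.
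- The remaining sources, fewer than $J_0$, have error zero.

This parametrization is linear and injective, with real coefficients. Its image is the kernel of a real matrix with at most $3LK+J_0\le J/3+J_0$ rows. For given $\theta$, the least value of the criterion is

$$\rho(S_1+T\theta)+\sum_{k=1}^KQ_k(\theta)$$

plus a term independent of $\theta$, where the $Q_k$ are independent copies of $Q$.

Write $\mathbb EQ(0)-\mathbb EQ(\theta_0)=4\gamma>0$. By continuity and monotone convergence, there is $\theta_1\in(0,\theta_0)$ with $\mathbb E\min_{|\theta|\le\theta_1}Q(\theta)>\mathbb EQ(0)-\gamma$. Choose $T$ so that $\rho(2T\theta_0)=\gamma K$. Then $T\to\infty$, and the law of large numbers shows that, with probability tending to one,

$$|S_1|\le\frac{T\theta_1}2,\qquad\sum_k\min_{|\theta|\le\theta_1}Q_k(\theta)\ge\sum_kQ_k(\theta_0)+3\gamma K .$$

On this event, $\rho(S_1+T\theta_0)\le\gamma K$. Every feasible vector with $|\theta|\le\theta_1$ therefore costs at least $\mathcal L(\widehat{\mathbf S})+2\gamma K$. Every other feasible vector has $|s_1|\ge T\theta_1/2$, so that (3) gives

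$$\rho(s_1)\ge\frac{\theta_1^2}{64\theta_0^2}\,\gamma K .$$

Since $K\sim J/J_0$, the theorem follows. $\square$

**Corollary 2.** *Let $\rho$ be a sparse penalty.*

1. *Suppose $\mathbb E|S_1|^6<\infty$. Then $\rho$ is convex if and only if there is no gain $a>0$ such that the criterion condenses for the sources $aS_j$. If $\rho$ is not convex, it condenses for all small $a$.*
2. *If $\rho$ is concave and is not of the form $\kappa t+O(1)$, the criterion condenses for every source law of Section 2.*

*Proof.* The convex case is Corollary 1. A nonconvex $\rho$ strictly violates the midpoint inequality at some triple of points. Since $\mathbb E\rho(aS_1+z)\to\rho(z)$ as $a\to0$, the averaged penalty violates it for small $a$, and Theorem 2 applies.

If $\rho$ is concave, it is subadditive, so $|f-\rho|\le\mathbb E\rho(S_1)$. Let $\kappa=\lim_{t\to\infty}\rho(t)/t$. The function $\rho(t)-\kappa t$ is nondecreasing and unbounded, so $f(t)-\kappa t\to\infty$. This is impossible for a convex function with asymptotic slope $\kappa$. $\square$

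For example, with $\rho(t)=\log(1+t)$, one estimated coefficient can have modulus at least $e^{cJ}-1$.

## 5 Worst-case separation performance of $l_p$ minimization

### 5.1 Dependence on the exponent

For $\rho(t)=t^p$, homogeneity allows a simpler block. It has unit-norm columns and gives the exact dependence on the number of microphones.

**Theorem 3.** *Let $\rho(t)=t^p$ and $J\ge2I$.*

1. *If $0<p<1$, every complex $I\times J$ matrix satisfies $\mathcal E(\mathbf A)\le CI^{2/p-1}$. If also $I\ge C$, some real $I\times J$ matrix with unit-norm columns, any $I$ of which are independent, satisfies $\mathcal E(\mathbf A)\ge cI^{2/p-1}$.*
2. *If $\mathbb E|S_1|^6<\infty$, every matrix satisfies $\mathcal E(\mathbf A)\le C$ when $1<p\le2$, and $\mathcal E(\mathbf A)\le C\log J$ when $p=1$.*

*Proof.* Part 2 is contained in Corollary 1. Let $p<1$.

*Upper bound.* The pseudo-inverse solution $\mathbf O=\mathbf A^\dagger\mathbf X$ satisfies $\mathbb E\|\mathbf O\|_1^2\le J\,\mathbb E\|\mathbf O\|_2^2\le JI\sigma^2$. Freeze its phases and minimize the sum of the magnitudes. This linear program has $2I$ real constraints, so it yields a feasible $\mathbf s$ with at most $2I$ nonzero entries and $\|\mathbf s\|_1\le\|\mathbf O\|_1$. The bound follows from

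$$\|\widehat{\mathbf S}\|_2\le\|\widehat{\mathbf S}\|_p\le\|\mathbf s\|_p\le(2I)^{1/p-1}\|\mathbf O\|_1 .$$

*The block.* Consider the columns

$$\mathbf u_\pm=(\cos\alpha,\pm\sin\alpha,0),\qquad\mathbf v_\pm=(0,\cos\alpha,\pm\sin\alpha),\qquad\mathbf e=(0,0,1),$$

with each of $\mathbf u_\pm$ repeated $M$ times. Let $N(\mathbf b)$ now denote the least value of $\|\mathbf x\|_p^p$ over representations of $\mathbf b\in\mathbb C^3$ by these columns. It is subadditive, $p$-homogeneous and continuous. It does not depend on $M$, because coefficients of equal columns can be merged. Fix $\alpha>0$ so small that $N(\mathbf u_+-\mathbf u_-)$ and $N(\mathbf v_+-\mathbf v_-)$, both at most $2(2\sin\alpha)^p$, are less than $1-p$.

If $0<|y|\le|x|$, then $|x+y|^p\le|x|^p+p|y|^p$. Moving the smaller coefficient $y$ of a pair $\mathbf u_\pm$ or $\mathbf v_\pm$ to the other column thus saves at least $(1-p)|y|^p$. Restoring the constraint costs strictly less. So an optimal representation uses at most one direction from each pair.

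Let $\mathbf b$ be the mixture of the sources of the block. As $M\to\infty$, $\mathbf b/\sqrt M$ converges in law to $\mathbf g=G_+\mathbf u_++G_-\mathbf u_-$, with independent circular Gaussian $G_\pm$. In an optimal representation of $\mathbf g$, the coefficient of $\mathbf v_\pm$ is $x=-2G_-\tan\alpha$ or $x=2G_+\tan\alpha$. The coefficient of $\mathbf e$ is $\mp y$, where $y=x\sin\alpha$, and the choices $\mathbf v_+$ and $\mathbf v_-$ cost the same. Hence

$$\frac{N(\mathbf g+\theta\mathbf e)-N(\mathbf g)}\theta\le\frac{\min_\pm|\theta\pm y|^p-|y|^p}\theta\ \xrightarrow[\theta\downarrow0]{}\ -p|y|^{p-2}|\operatorname{Re}y| .$$

The limit is almost surely negative, and the quotient is bounded above by the integrable variable $p|y|^{p-1}$. Use the reverse Fatou lemma, then convergence in law with bounded second moments. This gives $\theta_0,\gamma>0$ and an integer $M_0\ge1$ such that

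$$\mathbb EN(\mathbf b+\sqrt M\theta_0\mathbf e)\le\mathbb EN(\mathbf b)-\gamma M^{p/2}\qquad(M\ge M_0). \tag{14}$$

*The matrix.* Take $K$ blocks on disjoint rows. Add one row, and two sources $S_a,S_{a'}$ with columns

$$\big(-\varepsilon\mathbf e,\dots,-\varepsilon\mathbf e,\sqrt{1-K\varepsilon^2}\big),\qquad(0,\dots,0,1),$$

where $\varepsilon^p=4\theta_0^p/(\gamma K)$. For large $K$ we have $K\varepsilon^2<1$. If the error on $S_a$ is $\tau$, the least value of the criterion is

$$F(\tau)=\sum_{k=1}^KN(\mathbf b_k+\varepsilon\tau\mathbf e)+|S_a+\tau|^p+\big|S_{a'}-\sqrt{1-K\varepsilon^2}\,\tau\big|^p .$$

For $\tau_0=\sqrt M\theta_0/\varepsilon$, (14) gives $\mathbb E[F(0)-F(\tau_0)]\ge\gamma KM^{p/2}/2$. By subadditivity, every minimizer $\hat\tau$ satisfies

$$F(0)-F(\tau_0)\le F(0)-F(\hat\tau)\le(K\varepsilon^p+2)|\hat\tau|^p .$$

As $K\varepsilon^p$ is constant, Jensen's inequality yields $\mathbb E|\hat\tau|^2\ge cK^{2/p}M$.

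Choose $K=\lfloor I/(8M_0)\rfloor$ and $M=\lfloor J/(8K)\rfloor\ge M_0$. For large $I$, at least one row is left over, and at least as many columns as rows. Fill them with a separate block of full row rank whose columns are coordinate vectors. Then $\mathcal E(\mathbf A)\ge cI^{2/p-1}$ for every choice of minimizer.

Finally, kernels vary continuously near a matrix of full row rank, and minimizers are bounded by $\|\mathbf S\|_p$. So limits of minimizers for perturbed matrices are minimizers for $\mathbf A$. By Fatou's lemma, the lower bound holds with $c/2$ in a neighborhood of $\mathbf A$. This neighborhood contains real matrices with unit-norm columns in general position. $\square$

Together with Lemma 1, this describes the loss relative to the best possible estimator, for generalized Gaussian sources of any shape and $J\ge2I$. Each exponent $1<p\le2$ loses a bounded number of decibels of pooled SDR on all matrices. Each exponent $p<1$ loses $10(2/p-1)\log_{10}I+O(1)$ dB on the worst matrix, whether or not it matches the sources.

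### 5.2 Optimization over singular points only

A complex $l_1$ minimizer can have more than $I$ nonzero entries. A shortcut proposed in [2] and evaluated in [1] searches only the singular points. For general $J$, we take these to be the feasible vectors supported on linearly independent columns. The shortcut forfeits the guarantee of Theorem 3.

**Proposition 1.** *There is a sequence of complex matrices with $J\to\infty$ for which, with probability tending to one, every singular point of least $l_1$ norm has squared error at least $cJ^2$.*

*Proof.* We use the equilateral configuration of [1, Example 1]. Let $\omega=e^{2\pi i/3}$ and $\mathbf e=(0,1)$. A block has the three columns $(1,\omega^j)$ and $M$ copies of $(1/2,0)$. Let $N(\mathbf b)$ be the least $l_1$ norm of a representation of $\mathbf b$ by independent columns. It is homogeneous, independent of $M$, and Lipschitz with some constant $\Lambda$. Also $N(\mathbf b)\ge|b_1|$ and $N(1,0)=2/\sqrt3$.

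Representing $(1,t)$ by the two columns $(1,\omega^l)$ with $l\ne j$ costs

$$\frac1{\sqrt3}\sum_{l\ne j}|t-\omega^l|=\frac{2+\operatorname{Re}(t\bar\omega^j)}{\sqrt3}+O(|t|^2),$$

and some $j$ has $\operatorname{Re}(t\bar\omega^j)\le-|t|/2$. The normalized block mixture $\mathbf b/\sqrt M$ converges in law to $(G/2,0)$, with $G$ circular Gaussian. As for (14), there are $\theta_0,\gamma>0$ such that $\mathbb EN(\mathbf b+\sqrt M\theta_0\mathbf e)\le\mathbb EN(\mathbf b)-3\gamma\sqrt M$ for large $M$.

Take $K$ blocks and one more source $S_a$ with column $-\varepsilon(\mathbf e,\dots,\mathbf e)$, where $\varepsilon=\theta_0/(\gamma K)$. A singular point with error $\tau$ on $S_a$ costs at least

$$F(\tau)=\sum_kN(\mathbf b_k+\varepsilon\tau\mathbf e)+|S_a+\tau| .$$

This function is Lipschitz with constant $\Lambda'=1+\Lambda\theta_0/\gamma$. For $\tau_0=\gamma K\sqrt M$, the law of large numbers gives $F(\tau_0)\le F(0)-3\tau_0/2$ with probability tending to one as $K\to\infty$.

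At $\tau_k=(b_{k,1}-b_{k,2})/\varepsilon$, block $k$ needs only the column $(1,1)$, so $F(\tau_k)$ is attained by a singular point. Fix $M$ so large that $|b_{k,1}-b_{k,2}-\sqrt M\theta_0|<\sqrt M\theta_0/(2\Lambda')$ has positive probability. With probability tending to one, some $\tau_k$ then lies within $\tau_0/(2\Lambda')$ of $\tau_0$. The best singular point therefore has $F(\hat\tau)\le F(0)-\tau_0$, which forces $|\hat\tau|\ge\tau_0/\Lambda'$. Since $J=K(M+3)+1$, the result follows. $\square$

## 6 Conclusion

For the sparse penalties considered here and i.i.d. sources with uniform phases and finite sixth moment, convexity is equivalent to the absence of condensation over all mixing matrices and source gains. For $l_p$ minimization with $J\ge2I$, the worst-case relative error is bounded when $1<p\le2$ and grows as $I^{2/p-1}$ when $p<1$. Fitting $p$ to the source distribution does not prevent this loss. At $p=1$, for which only an upper bound is proved here, the non-singular solutions studied in [1] are needed for that bound to hold.

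These are worst-case statements for large arrays, so they are compatible with the good stereo performance of small exponents reported in [1,3]. They leave undecided the nonconvex penalties whose average $f$ is convex at the given gain, and those that are quadratic at zero, such as the Student $t$ penalty. We have also not determined the exact order of the error when $J-I$ is much smaller than $J$.

## References

1. Vincent, E.: Complex nonconvex $l_p$ norm minimization for underdetermined source separation. In: Proc. Int. Conf. on Independent Component Analysis and Blind Source Separation (ICA). (2007) 430–437
2. Winter, S., Sawada, H., Makino, S.: On real and complex valued $l_1$-norm minimization for overcomplete blind source separation. In: Proc. IEEE WASPAA. (2005) 86–89
3. Saab, R., Yılmaz, Ö., McKeown, M.J., Abugharbieh, R.: Underdetermined anechoic blind source separation via $\ell^q$-basis-pursuit with $q<1$. IEEE Trans. on Signal Processing **55** (2007) 4004–4017
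4. Gribonval, R., Nielsen, M.: Highly sparse representations from dictionaries are unique and independent of the sparseness measure. Applied and Computational Harmonic Analysis **22** (2007) 335–355
5. Chartrand, R.: Exact reconstruction of sparse signals via nonconvex minimization. IEEE Signal Processing Letters **14** (2007) 707–710
6. Saab, R., Yılmaz, Ö.: Sparse recovery by non-convex optimization – instance optimality. Applied and Computational Harmonic Analysis **29** (2010) 30–48
7. Gribonval, R., Cevher, V., Davies, M.E.: Compressible distributions for high-dimensional statistics. IEEE Trans. on Information Theory **58** (2012) 5016–5034
8. Dokmanić, I., Gribonval, R.: Concentration of the Frobenius norm of generalized matrix inverses. SIAM Journal on Matrix Analysis and Applications **40** (2019) 92–121
9. Marton, K.: A simple proof of the blowing-up lemma. IEEE Trans. on Information Theory **32** (1986) 445–446
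10. Moreau, J.J.: Proximité et dualité dans un espace hilbertien. Bulletin de la Société Mathématique de France **93** (1965) 273–299
11. Maurey, B.: Some deviation inequalities. Geometric and Functional Analysis **1** (1991) 188–197
12. Talagrand, M.: Transportation cost for Gaussian and other product measures. Geometric and Functional Analysis **6** (1996) 587–600
13. Neyman, J., Scott, E.L.: Consistent estimates based on partially consistent observations. Econometrica **16** (1948) 1–32
14. Freedman, D.A., Diaconis, P.: On inconsistent M-estimators. Annals of Statistics **10** (1982) 454–461
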